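# The Memory Cost of Arbitrary Order in Single Pass PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the memory needed to approximate a product $A^TB$, or to find the top principal component of $A$, in one pass when each entry arrives exactly once in arbitrary order. The lower bound holds for every algorithm, linear or not, and it holds even when the rows are i.i.d. Gaussian with a rank-one spike and only the order is adversarial. With $n$ features, spike strength $\beta$ and target error $\eta$, the answer is $\widetilde\Theta\big(n^2(1+\beta)/(\beta^2\eta^2)\big)$ bits. This is the cost of storing a statistically minimal sample in full, whereas the same data in row order needs only $\widetilde O(n)$ bits. In particular, an eigenvalue ratio $R$ reduces the memory only to $\widetilde\Theta(n^2/R)$. The bound is unchanged if the absolute values of all entries, and hence all row and column norms, are provided for free.

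## 1 Introduction

Let $A$ and $B$ be $d\times n$ matrices whose entries appear one at a time in a log. We ask how much memory it takes to extract the top components of $A^TB$ while reading the log once. When $A=B$ this is Principal Component Analysis (PCA). In general $A^TB$ is a cross-covariance or co-occurrence matrix, with one row of $A$ and $B$ per user. The records of one user are scattered through a log, so an algorithm cannot count on seeing a whole row at once.

Wu, Bhojanapalli, Sanghavi and Dimakis [22] designed the algorithm SMP-PCA for this setting. It keeps random sketches $\Pi A$ and $\Pi B$ together with the exact column norms. The norms are nonlinear statistics, available because each entry is written only once, and they can improve the accuracy a great deal. The sketches are still large: their number of rows grows with the stable rank, which can be of order $n$ for noisy data. Could better side information make the sketches unnecessary?

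There are good reasons to hope so. When i.i.d. rows arrive one at a time, PCA needs only $\widetilde O(n)$ memory [11, 16]. Price and Xun [18] showed that $\widetilde O(n)$ memory suffices even for adversarial rows, once the ratio $R$ of the top two eigenvalues is polylogarithmic. The known $\Omega(n^2/R^2)$ lower bounds concern linear sketches and mergeable summaries [13, 18], and the algorithm of [18] gets around them. Appendix D discusses further related work.

To our knowledge, no superlinear lower bound was known for general algorithms on entry streams with a large spectral ratio and constant accuracy. We prove a tight one, for every accuracy and for weak as well as strong spikes.

**Contributions:**

- We show that both problems need $\widetilde\Theta(nN)$ bits in the spiked Gaussian model under adversarial order, where $N=n(1+\beta)/(\beta^2\eta^2)$ (Theorem 3.1). Up to constants, $N$ is the minimax sample complexity of PCA [5]. So keeping $O(N)$ rows and discarding the rest is essentially optimal. The adversary changes no entry.

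- For worst-case matrices with eigenvalue ratio $R$, we obtain the tight bound $\widetilde\Theta(n^2/(R\eta^2))$. At polylogarithmic $R$, moving from row order to entry order raises the memory from nearly linear to nearly quadratic.

- We show that no side information can reduce the sketch memory of SMP-PCA by more than a polylogarithmic factor on these inputs. The lower bound allows the algorithm to know the absolute value of every entry in advance.

- The main new tool is a *halving order*. By permuting the entries, the adversary imitates a stream in which Gaussian noise is inserted and then deleted, at logarithmically many scales. Each scale can be removed only with a record of the previous one, and the part of the record that will be needed is revealed too late.

## 2 Problem setting and algorithms

We consider two tasks. In the *product problem*, the input is $A,B\in\mathbb R^{d\times n}$, and the output is a matrix $\widehat M$ of rank at most $r$ with
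$$\|A^TB-\widehat M\|\le \sigma_{r+1}(A^TB)+\eta\,\sigma_1(A^TB). \tag{1}$$
In the *PCA problem*, the input is $A$, and the output is a unit vector $\hat x$ with
$$\sin\angle(\hat x,v_1(A))\le\eta, \tag{2}$$
where $v_1(A)$ is the top right singular vector. Let $\tilde r$ be the largest stable rank $\|\cdot\|_F^2/\|\cdot\|^2$ of an input matrix. The difficulty of an instance is measured by
$$\kappa=\frac{\tilde r\,\|A\|^2\|B\|^2}{\|A^TB\|^2}\ \text{ for (1)},\qquad \kappa=\frac{\tilde r}{\big(1-\sigma_2^2(A)/\sigma_1^2(A)\big)^2}\ \text{ for (2)}.$$

**Streaming model.** The stream lists every entry once, with its position. An *$S$-bit algorithm* has a state in $\{0,1\}^S$. Each transition is an arbitrary measurable function of the state, the time, the arriving entry and a random seed. The output is a function of the final state and the seed. The seed is free and is independent of the input and the order. Since the output has $n$ coordinates, we assume throughout that $S\ge n$.

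In our lower bounds, the transitions and the output may also depend on the absolute values of *all* input entries, past and future, at no cost.

**Spiked model.** For unit vectors $x,y$ and strengths $\alpha,\beta>0$, let
$$A=\sqrt\alpha\,ux^T+G_A,\qquad B=\sqrt\beta\,uy^T+G_B, \tag{3}$$
where $u\in\mathbb R^d$, $G_A$ and $G_B$ have independent $\mathcal N(0,1)$ entries. The rows of $A$ are i.i.d. $\mathcal N(0,I+\alpha xx^T)$.

**Notations.** We write $A^t$ for row $t$ of $A$, $A(t,j)$ for an entry, $\|A\|$ for the spectral norm and $A_r$ for the best rank-$r$ approximation. The standard normal density and distribution function are $\phi$ and $\Phi$. Mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The letters $c,C$ denote absolute constants that may change from line to line. We set
$$\Lambda=\log(2nd),\qquad \tau=4\sqrt\Lambda,$$
and a tilde on $O,\Omega,\Theta$ hides powers of $\Lambda$. Two laws are *close* if their total variation distance is at most $C/n$.

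### 2.1 The ordering adversary

The upper bound comes from ordinary sketching (Appendix A). The algorithm that needs explanation is the adversary's.

We first work in the *sign model*. Here $s\in\{\pm1\}^d$ and $v\in\{\pm1\}^n$ are uniform and independent. Given $(s,v)$, the entries of $X\in\{\pm1\}^{d\times n}$ and $b\in\{\pm1\}^d$ are independent, with
$$\mathbb E\,X(t,j)=\delta s_tv_j,\qquad \mathbb E\,b_t=\rho s_t. \tag{4}$$
The matrix $X$ stands for $A$. The vector $b$ stands for $B$ and is streamed last. We generate the data and the order together, in three steps.

> **Algorithm 1** Phased stream
>
> 1. **Input:** bias matrices $Q_1,\dots,Q_P\in\mathbb R^{d\times n}$.
> 2. For each cell $(t,j)$, independently draw $\pi(t,j)$ uniformly from $\{1,\dots,P\}$ and $\theta(t,j)$ uniformly from $[-1,1]$.
> 3. Set $X(t,j)=1$ if $\theta(t,j)\le P\,Q_{\pi(t,j)}(t,j)$, and $X(t,j)=-1$ otherwise.
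> 4. **Output:** for $\ell=1,\dots,P$, the entries with $\pi(t,j)=\ell$, in lexicographic order.

**Step 1: Imitate deletions with phases.** If the biases are small, Algorithm 1 produces a matrix with mean $\sum_\ell Q_\ell$, while phase $\ell$ depends only on $Q_\ell$. A later phase can therefore cancel an earlier one, although no cell is written twice. If $\sum_\ell Q_\ell$ is $\delta sv^T$ plus independent symmetric noise in each cell, then $X$ follows the sign model (Lemma B.6).

**Step 2: Choose the biases.** For a strong spike we use the halving order. We start with about $d$ candidates for the vector $s$, and in each phase we discard a random half of them. Each phase cancels the previous noise and inserts new noise along the surviving candidates, with twice the variance per candidate. The last phase contains the signal, buried in the noise along $s$.

To remove this noise, an algorithm has to follow the direction $s$ back to a phase with about $1/\delta^2$ candidates. At that time it could not tell which candidate would survive, so it had to record $n$ numbers for each.

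For a weak spike we use two phases. Each of $Q_1$ and $Q_2$ on its own is white noise, and the signal lies entirely in their correlation.

**Step 3: Pass to Gaussian data.** An entrywise randomized map turns the signs into Gaussians (Lemma B.7). The resulting data are close to the model (3). Given an exact sample from (3), the adversary draws the order from its conditional law in this construction.

## 3 Analysis

Our main theorem gives matching bounds for both problems.

**Theorem 3.1.** *Let $n\ge C$, $0<\beta\le n$, $0<\eta\le1/10$ and $r\ge1$. Define*
$$N=\frac{n(1+\beta)}{\beta^2\eta^2},$$
*and let $d\ge C(n+N)$. Consider either the product problem or the PCA problem.*

*(a) A sketch with $O(n\kappa/\eta^2)$ counters solves every instance of difficulty at most $\kappa$, in every order, with probability $0.99$. An instance drawn from (3) with $\alpha=\beta$ has $\kappa/\eta^2\le CN$ with probability $0.98$. It can be solved with $O(nN\Lambda)$ bits with probability $0.9$.*

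*(b) There is a distribution on $(x,y)$, and a randomized rule that inspects the input and orders its entries, with the following property. If the input is drawn from (3) with $\alpha=\beta$, then every $S$-bit algorithm that succeeds with probability at least $1/2$ has*
$$S\ \ge\ \frac{c\,nN}{\Lambda^{11}}.$$

As $\beta$ ranges over $(0,n]$, the quantity $\eta^2N$ takes every value above $2$. So the worst-case memory is $\widetilde\Theta(n\kappa/\eta^2)$ for every $\kappa\ge C$, provided $d\ge C(n+\kappa/\eta^2)$.

Part (b) follows from a tradeoff between memory and overlap, which also allows unequal strengths and any number of rows.

**Theorem 3.2.** *Let $n,d\ge2$ and $\alpha,\beta>0$. In (3), let $x$ be uniform on $\{\pm n^{-1/2}\}^n$ and let $y$ be a fixed unit vector of any dimension. There is a randomized ordering rule, depending on $(A,B,x)$, under which every $S$-bit algorithm with output $\|\hat x\|\le1$ satisfies*
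$$\mathbb E\langle\hat x,x\rangle^2\ \le\ \frac Cn+C\Lambda^{11}\,\frac{\alpha\min\{1,\alpha+\beta\}\,S}{n^2}.$$

**Remark 1.** For $r=1$, Theorem 3.1 of [22] requires sketches with $\widetilde O\big(\tilde r\|A\|^2\|B\|^2/(\eta^2\|A^TB\|_F^2)\big)$ rows, which is $\widetilde O(N)$ on our inputs. If $d\ge CnN$, Lemma B.3 with accuracy $\eta/\sqrt n$ shows that $\|A^TB-(A^TB)_1\|_F\le\eta\|A^TB\|$. Their guarantee then implies (1) with error $O(\eta)$. Their sketch memory is therefore optimal here up to logarithmic factors. A preliminary pass to collect norms would not change this.

**Remark 2.** Let $2\le R\le n/4$. A matrix with $\sigma_1^2/\sigma_2^2\ge R$ has $\kappa=O(n/R)$, and by Lemma B.3 the spiked model with $\beta=4R$ has this ratio. Hence PCA under this promise takes $\widetilde\Theta(n^2/(R\eta^2))$ bits. For constant $\eta$ and $R\ge C\log n\log d$, the comparison is as follows.

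| Data | Order | Memory |
|---|---|---|
| Spiked Gaussian | Rows, as sampled | $\widetilde O(n)$ [11, 16] |
| Worst case | Rows, adversarial | $\widetilde O(n)$ [18] |
| Spiked Gaussian or worst case | Entries, adversarial | $\widetilde\Theta(n^2/R)$ (this paper) |

**Remark 3.** The restriction to one pass is essential. For constant $\eta$, two passes solve the PCA problem with $O(n+n^2/R^2)$ counters (Appendix A). At $R=\sqrt n$, two passes need $\widetilde O(n)$ bits and one pass needs $\widetilde\Omega(n^{3/2})$.

**Remark 4.** With $\rho=0$, the sign model is the bipartite stochastic block model with edge probabilities $(1\pm\delta)/2$. Eq. (9) below and Lemma B.5 show that, under adversarial order, finding a vector with constant correlation to the partition $v$ requires $\widetilde\Omega(n/\delta^2+1/\delta^4)$ bits.

The proofs are in Appendix C. We have not tried to optimize the powers of $\Lambda$.

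## 4 Conclusion

When entries arrive in arbitrary order, a single pass PCA algorithm needs as much memory as a minimal sample, up to logarithmic factors. This holds in the standard Gaussian model and for all algorithms, so the savings of iterative methods depend on the order of the data. Our proof does not give the optimal memory for two or more passes. It also does not cover the symmetric spiked model, in which the same hidden vector acts on rows and columns.

## A The sketching algorithm

This appendix proves Theorem 3.1(a) by standard arguments, using Lemmas B.1–B.3. Take $\Pi\in\{\pm k^{-1/2}\}^{k\times d}$ with independent entries and $k=\lceil C\kappa/\eta^2\rceil$. Maintain $\widetilde A=\Pi A$ and $\widetilde B=\Pi B$.

For the product problem, Lemma B.1 gives $\|\widetilde A^T\widetilde B-A^TB\|\le\eta\|A^TB\|/2$. By Weyl's inequality, $(\widetilde A^T\widetilde B)_r$ satisfies (1). For PCA, Lemma B.1 gives $\|\widetilde A^T\widetilde A-A^TA\|\le\eta(\sigma_1^2-\sigma_2^2)/2$. By Lemma B.2, $v_1(\widetilde A)$ satisfies (2).

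Now take a spiked input. On the event of Lemma B.3 we have $\tilde r\le8n/(1+\beta)$ and $\|A\|^2,\|B\|^2\le2d(1+\beta)$. We also have $\|A^TB\|\ge0.9\,d\beta$ for the product problem, and $\sigma_1^2-\sigma_2^2\ge0.9\,d\beta$ for PCA. In both cases $\kappa/\eta^2\le CN$.

To count bits, round the entries to multiples of $(nd)^{-10}$. This has a negligible effect because $d\ge N$ implies $\eta,\eta\beta\ge d^{-1/2}$. All entries are at most $nd$ in absolute value with probability $0.99$, so each counter takes $O(\Lambda)$ bits.

For Remark 3 we use a two-sided sketch, as in [2]. Let $k=O(n/R)$ with a large enough constant. By Lemma B.1 and Markov's inequality, with probability $0.98$ the matrix $\widetilde A$ has stable rank $O(n/R)$ and a constant relative gap. In the first pass, store only $\widetilde A\Pi'^T$ for an independent sketch $\Pi'$ with $O(k)$ rows. By Lemmas B.1 and B.2, its top left singular vector $z$ is within a small constant angle of that of $\widetilde A$. In the second pass compute $\widetilde A^Tz$, whose angle to $v_1(\widetilde A)$ is no larger.

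## B Technical Lemmas

We use two published results from matrix analysis.

**Lemma B.1** ([7]). *Let $\Pi$ have $k$ rows and i.i.d. entries that are $\mathcal N(0,1/k)$ or uniform on $\pm k^{-1/2}$. Let $A,B$ have stable rank at most $\tilde r$, and let $0<\epsilon<1/2$. If $k\ge C\tilde r/\epsilon^2$, then with probability $0.99$,*
$$\|(\Pi A)^T\Pi B-A^TB\|\le\epsilon\|A\|\|B\|.$$

**Lemma B.2** (Davis–Kahan [23]). *Let $\Sigma,\widehat\Sigma$ be symmetric with $\lambda_1(\Sigma)>\lambda_2(\Sigma)$. The sine of the angle between their top eigenvectors is at most $2\|\widehat\Sigma-\Sigma\|/(\lambda_1(\Sigma)-\lambda_2(\Sigma))$.*

**Lemma B.3.** *In the setting of Theorem 3.1, draw $A,B$ from (3) with $\alpha=\beta$. Let $F$ be $A$ or $[A\ B]$, and let $\Sigma$ be the covariance of a row of $F$. With probability $0.98$,*
$$\|F^TF/d-\Sigma\|\le\eta\beta/2\qquad\text{and}\qquad \Sigma/2\preceq F^TF/d\preceq2\Sigma.$$

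*Proof.* Write $F/\sqrt d=\Pi\Sigma^{1/2}$, where $\Pi$ is Gaussian with $d$ rows. The stable rank of $\Sigma^{1/2}$ is at most $4n/(1+\beta)$, and $\|\Sigma\|\le1+2\beta$. Apply Lemma B.1 to $\Sigma^{1/2}$ with $\epsilon=\eta\beta/(2+4\beta)$, and to the identity matrix with $\epsilon=1/4$. ∎

Let $\gamma$ be the standard Gaussian measure in any dimension. Talagrand's inequality [21] states that for every law $\mu$ there is a coupling of $g\sim\mu$ and $g^\circ\sim\gamma$ with
$$\mathbb E\|g-g^\circ\|^2\le2\,\mathrm{KL}(\mu\,\|\,\gamma). \tag{5}$$
The next lemma is a form of the Fisher information bound of [1].

**Lemma B.4.** *Let $Y\sim\mathcal N(0,\nu^2I)$, and let $W$ be any random variable with at most $2^S$ values. Then $\mathbb E\|\mathbb E[Y\mid W]\|^2\le2\nu^2S$.*

*Proof.* Apply (5) and Jensen's inequality to the law of $Y/\nu$ given $W$. Averaging over $W$ gives the bound $2\nu^2I(Y;W)\le2\nu^2S$. ∎

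**Lemma B.5.** *(i) If $v$ is uniform on $\{\pm1\}^n$ and $\|\hat x\|\le1$, then $\mathbb E\langle\hat x,v\rangle^2\le4I(v;\hat x)+2$.*

*(ii) Let $e$ be a uniform sign, and let $O$ have density $p_e$ given $e$. Then $I(e;O)\le\int(\sqrt{p_+}-\sqrt{p_-})^2$.*

*Proof.* (i) For fixed $\|a\|\le1$, the variable $\langle a,v\rangle$ is $1$-subgaussian, so $\mathbb E\exp(\langle a,v\rangle^2/4)\le\sqrt2$. Apply the Donsker–Varadhan inequality to the joint law of $(\hat x,v)$ and the product of its marginals.

(ii) Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives $I(e;O)\le\frac12\int(p_+-p_-)^2/(p_++p_-)$. Now use $(\sqrt{p_+}+\sqrt{p_-})^2\le2(p_++p_-)$. ∎

The last two lemmas justify Steps 1 and 3.

**Lemma B.6.** *Let $\delta\le1/2$, let $(s,v,b)$ be as in the sign model, and let $Q_1,\dots,Q_P$ be jointly distributed with them. Assume:*

1. *With probability $1-O(1/n)$, every entry of every $Q_\ell$ has absolute value at most $1/P$.*
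2. *The law of $(\sum_\ell Q_\ell-\delta sv^T,s,v,b)$ is close to that of $(\Xi,s,v,b)$, where $\Xi$ is independent of $(s,v,b)$ and has i.i.d. centered Gaussian entries of standard deviation at most $1/(2\tau)$.*

*If $X$ is produced by Algorithm 1, then the law of $(X,s,v,b)$ is close to the sign model.*

*Proof.* Condition on $(s,v,b)$ and the $Q_\ell$. On the event in assumption 1, the entries of $X$ are independent signs with mean matrix $\frac1P\sum_\ell PQ_\ell=\sum_\ell Q_\ell$. By assumption 2, we may replace this mean by $\delta sv^T+\Xi$ at a cost of $O(1/n)$ in total variation. Clipping the entries of $\Xi$ to $[-1/2,1/2]$ costs at most another $2nd\,e^{-\tau^2/2}=O(1/n)$. The clipped entries are independent and centered, so averaging over them gives exactly (4). ∎

**Lemma B.7.** *Let $e\in\{\pm1\}$, $0<\delta\le1$, and let $\chi$ be a random sign with mean $\delta e$. Let $a\ge0$, and suppose that $\delta=1$ or $a\le\delta/(2\tau)$. Independently of $\chi$, draw $m\sim|\mathcal N(a,1)|$ and then a sign $\zeta$ with mean $\min\{1,\tanh(am)/\delta\}$. Then $m\zeta\chi$ is within total variation distance $2e^{-\tau^2/2}$ of $\mathcal N(ae,1)$.*

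*Proof.* Under $\mathcal N(ae,1)$, the absolute value has the law of $m$, and the sign has conditional mean $e\tanh(am)$. The construction matches this whenever $\tanh(am)\le\delta$. That always holds if $\delta=1$. Otherwise it holds for $m\le2\tau$, and $\Pr(m>2\tau)\le2e^{-\tau^2/2}$ because $a\le\tau$. ∎

## C Proofs

### C.1 Proof overview

We prove two lemmas about the sign model and then transfer them to Gaussian data. A *sign stream* is a joint law of $(X,s,v,b)$ and an order on the entries of $X$, such that $v$ is uniform and $(X,s,v,b)$ is close to the sign model. An algorithm reads $X$ in this order and then reads $b$.

**Lemma C.1** (Halving order). *For all $\delta\in(0,1]$ and $\rho\in[0,1]$, there is a sign stream on which the output of every $S$-bit algorithm satisfies*
$$I(v;\hat x)\le C\Lambda^5\delta^2S.$$

**Lemma C.2** (Two-phase order). *If $\delta\sqrt n\le1/(8\tau^2)$, there is a sign stream on which the output of every $S$-bit algorithm satisfies*
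$$I(v;\hat x)\le C\Lambda^2\delta^2(n\delta^2+\rho^2)S.$$

Informally, one stored entry carries about $\delta^2$ nats about $v$ if its row sign $s_t$ is known. When $s_t$ must be inferred from the row, this drops by the factor $\min\{1,n\delta^2+\rho^2\}$. The lemmas say that one bit of memory is worth little more than one stored entry.

### C.2 Proof of Lemma C.1

Let $L=\lceil\log_2d\rceil$ and $\nu=1/(2\tau(L+1))$, so that $1/\nu^2\le C\Lambda^3$. If $\delta>\nu$, any fixed order works, since $I(v;\hat x)\le S\le\delta^2S/\nu^2$. From now on assume $\delta\le\nu$.

**Constructing the stream.** Take the first $d$ rows of a $2^L\times2^L$ Hadamard matrix and multiply them by independent uniform signs. Call the result $U$. Its entries are $\pm1$, and $UU^T=2^LI$.

Draw nested sets
$$\{1,\dots,2^L\}=J_0\supset J_1\supset\dots\supset J_L=\{i\},$$
each a uniformly random half of the previous one. Let $s$ be column $i$ of $U$, which is uniform on $\{\pm1\}^d$. Generate $b$ from $s$ as in (4), and draw $v$ independently.

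Given the sets, draw independent matrices $Y_0,\dots,Y_L\in\mathbb R^{2^L\times n}$. The rows of $Y_\ell$ outside $J_\ell$ are zero, and its other entries are i.i.d. $\mathcal N(0,\nu_\ell^2)$ with
$$\nu_\ell^2=\nu^2/|J_\ell|.$$
Let $w\in\mathbb R^n$ be the only nonzero row of $Y_L$, and put $Z_\ell=Y_\ell-Y_{\ell-1}$. Run Algorithm 1 with $P=L+1$ and
$$Q_\ell=UZ_\ell\quad(1\le\ell\le L),\qquad Q_{L+1}=\delta sv^T-UY_L=s(\delta v-w)^T.$$

Every entry of every $UY_\ell$ is $\mathcal N(0,\nu^2)$. With probability $1-O(1/n)$ all of them are at most $\nu\tau$ in absolute value. In that case every entry of every $Q_\ell$ is at most $2\nu\tau=1/P$ in absolute value.

The biases telescope to $\delta sv^T-UY_0$. Since $UU^T=2^LI$, the matrix $UY_0$ has i.i.d. $\mathcal N(0,\nu^2)$ entries and is independent of $(s,v,b)$. By Lemma B.6 we have a sign stream.

**Reducing to Fisher information.** Let $\omega$ consist of $U$, $\pi$, $\theta$, the algorithm's seed, and the randomness used to generate $b$ from $s$. Put $\mathcal F=(\omega,J_0,\dots,J_L)$. Let $W_\ell$ be the state after phase $\ell$. For $\ell\le L$, it is a function of $(W_{\ell-1},Z_\ell,\omega)$.

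The output is a function of $\mathcal F$ and $O=(W_L,w-\delta v)$. The vector $v$ is independent of $(\mathcal F,W_L,w)$ and has independent coordinates. Hence
$$I(v;\hat x)\le I(v;O\mid\mathcal F)\le\sum_{j=1}^nI(v_j;O\mid v_{-j},\mathcal F),$$
where $v_{-j}$ denotes the other coordinates.

Let $p(m,w)$ be the density of $(W_L,w)$ given $\mathcal F$. Given $v_{-j}$ as well, the two possible laws of $O$ are translates of $p$ that differ by $2\delta$ in coordinate $j$. By Lemma B.5(ii) and Cauchy–Schwarz along this translation, the $j$-th term is at most $4\delta^2\,\mathbb E\sum_m\int(\partial_{w_j}\sqrt p)^2\,dw$. Therefore
$$I(v;\hat x)\le\delta^2\,\mathbb E\|\nabla_w\log p(W_L,w)\|^2. \tag{6}$$

**Computing the score.** Fix $\mathcal F$. The map $(Y_0,\dots,Y_L)\mapsto(Z_1,\dots,Z_L,w)$ is a linear bijection, with $Z_\ell$ ranging over matrices supported on the rows $J_{\ell-1}$. Its inverse is
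$$Y_\ell=e_iw^T-\sum_{k>\ell}Z_k .$$
So changing $w$ while keeping the $Z_k$ fixed shifts row $i$ of every $Y_\ell$ by the same vector. The joint Gaussian density $q(Z,w)$ thus satisfies $\nabla_w\log q=-\sum_\ell Y_\ell^i/\nu_\ell^2$.

The state $W_L$ depends on $Z$ alone, so $p(m,w)=\int_{\{Z:\,W_L=m\}}q(Z,w)\,dZ$. For each $m$, this function of $w$ is either identically zero or smooth and positive. Differentiating under the integral gives
$$\nabla_w\log p(W_L,w)=-\sum_{\ell=0}^L\nu_\ell^{-2}\,\mathbb E[Y_\ell^i\mid W_L,w,\mathcal F]. \tag{7}$$

**Bounding each scale.** Fix $\ell<L$ and define
$$\mathcal G=(W_{\ell+1},Y_{\ell+1},J_0,\dots,J_{\ell+1},\omega),\qquad \mu=\mathbb E[Y_\ell\mid\mathcal G].$$
Given all components of $\mathcal G$ other than $W_{\ell+1}$, the entries of $Y_\ell$ in the rows $J_\ell$ are still i.i.d. $\mathcal N(0,\nu_\ell^2)$. Lemma B.4 gives
$$\mathbb E\|\mu\|_F^2\le2\nu_\ell^2S.$$

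Let $\mathcal H=(J_k,Y_k)_{k\ge\ell+2}$. It is generated from $J_{\ell+1}$ with fresh randomness, so $\mathbb E[Y_\ell\mid\mathcal G,\mathcal H]=\mu$. Also, $(W_L,w,\mathcal F)$ is a function of $(\mathcal G,\mathcal H)$, because we can resume the algorithm from $W_{\ell+1}$. Finally, given $\mathcal G$, the index $i$ is uniform on $J_{\ell+1}$. By Jensen's inequality,
$$\mathbb E\big\|\nu_\ell^{-2}\,\mathbb E[Y_\ell^i\mid W_L,w,\mathcal F]\big\|^2\le\frac{\mathbb E\|\mu^i\|^2}{\nu_\ell^4}\le\frac{\mathbb E\|\mu\|_F^2}{\nu_\ell^4|J_{\ell+1}|}\le\frac{2S}{\nu_\ell^2|J_{\ell+1}|}=\frac{4S}{\nu^2}.$$

The term $\ell=L$ in (7) is $w/\nu^2$, whose second moment is $n/\nu^2\le S/\nu^2$. Combining (6), (7) and the triangle inequality in $L^2$,
$$I(v;\hat x)\le(2L+1)^2\,\delta^2S/\nu^2\le C\Lambda^5\delta^2S.\qquad∎$$

### C.3 Proof of Lemma C.2

Let $x=v/\sqrt n$ and $\epsilon=4\tau\delta\sqrt n$. The hypothesis says that $\epsilon\tau\le1/2$.

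**Constructing the stream.** Let $f(z)$ be $z$ clipped to $[-\tau,\tau]$. For $e\in\{\pm1\}$ define
$$h_e^\circ(z)=\frac{\Phi(z)-\Phi(z-\epsilon e)}{\phi(z)},\qquad h_e(z)=h_e^\circ(z)\,\mathbf 1\{|z|\le\tau\},\qquad \bar h=\frac{h_++h_-}2.$$
The function $\bar h$ is odd. For $|z'-z|\le\epsilon$ we have $\phi(z')/\phi(z)\le\exp(\epsilon|z|)$. First and second order Taylor bounds then give
$$|h_e^\circ(z)|\le\epsilon\exp(\epsilon|z|),\qquad |h_e(z)|\le2\epsilon,\qquad |\bar h(z)|\le\epsilon^2(|z|+1). \tag{8}$$

Draw $(s,v,b)$ as in the sign model. Independently for each row $t$, draw $(g_t,g_t')\in\mathbb R^n\times\mathbb R^n$ with density
$$1+f(\langle g,x\rangle)\,h_{s_t}(\langle g',x\rangle)$$
relative to $\gamma\otimes\gamma$. This is a probability density because $|fh_e|\le2\epsilon\tau\le1$ and $f$ is odd.

Given $v$, the vector $g_t'$ has law $\gamma$ since $f$ is odd. So does $g_t$, after averaging over $s_t$, since $\bar h$ is odd. Let $G$ and $G'$ have rows $g_t$ and $g_t'$. In particular, $G$ is a standard Gaussian matrix independent of $v$. Run Algorithm 1 with
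$$P=2,\qquad Q_1=G/(4\tau),\qquad Q_2=G'/(4\tau).$$

Assumption 1 of Lemma B.6 follows from the Gaussian tail bound. For assumption 2, condition on $(s,v,b)$ and fix a row with $s_t=e$. The components of $g_t,g_t'$ orthogonal to $x$ are independent standard Gaussians. They are also independent of the components $(z,z')$ along $x$.

Compare the density of $(z,z')$ with the signed density
$$\phi(z)\phi(z')\big(1+z\,h_e^\circ(z')\big).$$
The two agree when $|z|,|z'|\le\tau$. By (8) and Cauchy–Schwarz, their $L^1$ distance is at most $C\exp(-\tau^2/4)$. Since $z\phi(z)=-\phi'(z)$, the density of $z+z'$ under the signed law is
$$\phi*\phi-\phi'*\big(\Phi-\Phi(\cdot-\epsilon e)\big)=\phi*\phi(\cdot-\epsilon e).$$
Thus $g_t+g_t'$ is within $C\exp(-\tau^2/4)$ of $\mathcal N(\epsilon s_tx,2I)$ in total variation. We have $\epsilon x/(4\tau)=\delta v$ and $d\exp(-\tau^2/4)=O(1/n)$, so assumption 2 holds. We have a sign stream.

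**Bounding the information.** Let $\omega$ consist of $\pi$, $\theta$ and the seed. The state $W$ after phase 1 is a function of $(G,\omega)$. Put $T_t=(g_t',b_t)$ and $T=(T_1,\dots,T_d)$. The output is a function of $(W,T,\omega)$.

Let $\lambda$ be the product of $\gamma$ and the uniform law on $\{\pm1\}$. Averaging over $s$ shows that, given $(v,G)$, the $T_t$ are independent with densities
$$1+f(\langle g_t,x\rangle)\,\psi(\langle g',x\rangle,b),\qquad \psi(z,b)=\bar h(z)+\rho b\,\frac{h_+(z)-h_-(z)}2,$$
relative to $\lambda$. By (8), $\int\psi^2d\lambda\le C(\epsilon^4+\rho^2\epsilon^2)$.

Let $\mu_t$ be the law of $g_t$ given $(g_{<t},W,\omega)$. It is unchanged if we also condition on $(v,T_{<t})$, because $v$ is independent of $(G,\omega)$ and $T_{<t}$ depends on $G$ only through $g_{<t}$. So, given $(g_{<t},T_{<t},W,\omega,v)$, the variable $T_t$ has density $1+a_t\psi$, where
$$a_t=\int f(\langle g,x\rangle)\,d\mu_t(g).$$
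Since $v$ is independent of $(W,\omega)$,
$$I(v;\hat x)\le I(v;T\mid W,\omega)\le\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T_t\mid T_{<t},W,\omega,v)\,\|\,\lambda\big)\le C(\epsilon^4+\rho^2\epsilon^2)\sum_t\mathbb E\,a_t^2.$$
The last step adds $g_{<t}$ to the conditioning, by convexity, and then bounds $\mathrm{KL}$ by $\chi^2$.

Now couple $g\sim\mu_t$ with $g^\circ\sim\gamma$ as in (5). The coupling does not depend on $x$. Since $f$ is odd and $1$-Lipschitz, $a_t^2\le\mathbb E\langle g-g^\circ,x\rangle^2$ for each fixed $x$. Averaging with $\mathbb E\,xx^T=I/n$ gives
$$\sum_t\mathbb E\,a_t^2\le\frac2n\sum_t\mathbb E\,\mathrm{KL}(\mu_t\,\|\,\gamma)=\frac2n\,I(G;W\mid\omega)\le\frac{2S}n.$$
Substituting $\epsilon^2=256\Lambda n\delta^2$ proves the lemma. ∎

### C.4 Proof of Theorem 3.2

Use Lemma C.2 when $n\delta^2+\rho^2\le(8\tau^2)^{-2}$, and Lemma C.1 otherwise. In both cases we get a sign stream with
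$$I(v;\hat x)\le C\Lambda^7\,\delta^2\min\{1,n\delta^2+\rho^2\}\,S. \tag{9}$$
We apply this with
$$\delta=\min\{1,2\tau^2\sqrt{\alpha/n}\},\qquad \rho=\min\{1,2\tau^2\sqrt\beta\},\qquad x=v/\sqrt n.$$

Draw independent half-normal variables $|u_t|$ and set $u_t=|u_t|s_t$. We convert the stream as follows.

- Apply Lemma B.7 to $X(t,j)$ with $a=|u_t|\sqrt{\alpha/n}$, and set $A(t,j)=m_{tj}\zeta_{tj}X(t,j)$.
- Apply it to $b_t$, with bias $\rho$ and $a=|u_t|\sqrt\beta$, and set $B^t=\zeta_tb_t(m_ty+g_t^\perp)$. Here $g_t^\perp$ is an independent standard Gaussian vector in $y^\perp$.

The hypotheses of Lemma B.7 hold whenever $\max_t|u_t|\le\tau$, which has probability $1-O(1/n)$. Summing the errors over the $d(n+1)$ applications shows that $(A,B,x)$ is close to the model (3). The entries of $A$ inherit the order of $X$, and $B$ follows row by row.

The added variables $|u|,m,\zeta,g^\perp$ are independent of the sign stream, and they determine the absolute value of every entry of $A$ and $B$. Put them in the seed. An $S$-bit algorithm for $(A,B)$ with free access to absolute values then becomes an $S$-bit algorithm for the sign stream. By (9) and Lemma B.5(i),
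$$\mathbb E\langle\hat x,x\rangle^2\le\frac2n+C\Lambda^{11}\,\frac{\alpha\min\{1,\alpha+\beta\}\,S}{n^2},$$
where we used $\delta^2\le C\Lambda^2\alpha/n$ and $n\delta^2+\rho^2\le C\Lambda^2(\alpha+\beta)$.

It remains to make the data exactly Gaussian. Define the ordering rule to be the conditional law of the order given $(A,B,x)$ in this construction. It does not depend on the algorithm. Applying it to an exact sample from (3) changes the joint law of the data, $x$ and the order by $O(1/n)$ in total variation. Since $\langle\hat x,x\rangle^2\le1$, the expectation changes by $O(1/n)$. ∎

### C.5 Proof of Theorem 3.1

Part (a) is in Appendix A. For part (b), let $n'=\lceil n/2\rceil$ and let $x'$ be uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. Fix unit vectors $x''\in\mathbb R^{n-n'}$ and $y\in\mathbb R^n$, and set
$$x=\big(6\eta\,x',\ \sqrt{1-36\eta^2}\,x''\big).$$

Let $A'$ consist of the first $n'$ columns of $A$, and let $B'$ consist of all remaining input columns. Then $(A',B')$ follows (3). The first spike is $x'$, with strength $\alpha'=36\eta^2\beta$. The second spike is fixed, and its strength $\beta'$ satisfies $\alpha'+\beta'\le2\beta$. Order the entries by the rule of Theorem 3.2.

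With probability at least $0.48$, the algorithm succeeds and the event of Lemma B.3 holds. In that case its output yields a vector $z$ with $\min_\pm\|\pm z-x\|\le3\eta$:

- **PCA.** Lemma B.2 gives $\sin\angle(v_1(A),x)\le\eta$. Hence $\sin\angle(\hat x,x)\le2\eta$, and we take $z=\hat x$.
- **Product.** We have $\|A^TB/d-\beta xy^T\|\le\eta\beta/2$. So $\sigma_{r+1}(A^TB)\le\eta\beta d/2$ and $\sigma_1(A^TB)\le1.05\,\beta d$. By (1), $\|\widehat M/d-\beta xy^T\|\le3\eta\beta$, and we take $z=\widehat My/(d\beta)$.

Up to sign, the first $n'$ coordinates of $z$ are within $3\eta$ of $6\eta x'$. After normalization they form a unit vector whose squared inner product with $x'$ is at least $3/4$. Theorem 3.2 now gives
$$0.36\ \le\ \frac Cn+C\Lambda^{11}\,\frac{\eta^2\beta\min\{1,\beta\}\,S}{n^2}.$$
For $n$ above an absolute constant, this implies
$$S\ \ge\ \frac{c\,n^2}{\Lambda^{11}\eta^2\beta\min\{1,\beta\}}\ \ge\ \frac{c\,nN}{2\Lambda^{11}}.$$

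Finally, success in (1) or (2) depends only on the input, the order and the seed. We may therefore replace the ordering rule by the conditional law of the order given the input alone, so the adversary does not need to know $x$. ∎

## D Related work

**Approximate matrix multiplication:** Our upper bound is a direct use of the stable rank theorem of Cohen, Nelson and Woodruff [7], whose dimension is optimal among oblivious projections. Co-occurring directions [17] is a deterministic method for data that arrive in whole rows. Clarkson and Woodruff [6] proved tight streaming bounds for matrix products in Frobenius norm, on worst-case inputs. Boutsidis, Woodruff and Zhong [2] studied Frobenius-norm PCA with deletions. These results do not bound the cost of reordering a fixed statistical model.

**Streaming PCA:** The closest work is that of Price and Xun [18]. Besides the results quoted in Section 1, they prove that general row-order algorithms need $\Omega(n^2/R^3)$ bits to reach squared error $1/(CR^2)$. Kacham and Woodruff [12] study rows in random order. Row order and entrywise updates have also been separated for norm estimation [3], and [14] gives nearly linear lower bounds for Schatten norms when each entry is written once. Garg et al. [9] prove memory–sample tradeoffs for sparse planted structures, including sparse PCA. For block models, power iteration can be run on random batches of edges [8]. The halving order instead gives every batch a misleading mean.

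**Estimation under communication constraints:** Bounding the Fisher information of a finite message is due to Barnes, Han and Özgür [1]. The proof of Lemma C.1 applies such a bound once per scale.

The chain rule argument in Lemma C.2 follows the strong data processing approach to correlation estimation [10, 20], and especially its conditional form due to Rahmani, Yassaee and Aref [19]. They prove an $\Omega(n^2/\epsilon^2)$ bound for estimating a general covariance matrix when the features are split between parties. That argument does not apply directly to the spiked model, where each party can learn its part of the spike from its own features. The coupling in Appendix C.3 removes this information from both phases while preserving the law of the data.

Entrywise maps from Bernoulli to Gaussian variables, like the one in Lemma B.7, are standard in average-case reductions [4, 15].
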